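# STATISTICIANS WITH PREFERENCES: THE COST OF SEPARATING BELIEFS FROM DECISIONS

Claude

*Autonomous unpublished manuscript*

I compare a decision maker who ranks acts on the basis of $t$ i.i.d. observations, before knowing which acts are available, with a statistician who tailors her procedure to the menu. Payoffs lie in $[0,1]$ and the distribution is unrestricted. On every finite menu of Vapnik–Chervonenkis dimension at most $d\le t$, maximizing the sample average has expected regret at most seven times that menu's minimax regret, plus $O(d\log(et/d)/t)$. On an infinite outcome space, for $5\le d\le t$, no complete, transitive, monotone preference formed independently of the menu can reduce the order of the second term, whatever its attitude toward ambiguity. For menus of unlimited complexity on a countably infinite space, I compute the worst-case cost exactly, for finitely supported distributions, as the statistician's regret tends to zero. It is the probability that the next outcome has not yet been observed.

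KEYWORDS: Learning, minimax regret, ambiguity, menu dependence, missing mass.

*You can cross that bridge when you come to it*—proverb, discussed by Savage (1954).

## 1. INTRODUCTION

ECONOMIC MODELS OF LEARNING PROCEED IN TWO STEPS. Evidence determines beliefs, and beliefs determine a ranking that is applied to whatever menu comes along. A statistician works in the opposite order. She looks at the decision problem first and then designs a procedure for it. How much is lost by forming beliefs first?

The question arises naturally from Al-Najjar (2009). He models decision makers as frequentists seeking distribution-free guarantees, and argues that choosing among many bets calls for learning many probabilities at once. He derives ambiguous beliefs from the limits of such learning, and treats the passage from beliefs to choices as a separate matter. For a family of events of Vapnik–Chervonenkis (VC) dimension $d$, the worst-case error of uniform learning is of order $\sqrt{d/t}$. This leaves open whether that error is the one that matters for choice, and whether some attitude toward ambiguity would reduce its cost.

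I answer both questions. In Section 2, Theorem 1 shows that maximizing the sample average is within a factor of seven of the best procedure for each menu, up to an additive term of order $d\log(et/d)/t$. Apart from the logarithm, this is the *square* of the error of uniform learning. Theorem 2 shows that the term is unavoidable for anyone who maximizes a monotone preference formed independently of the menu, provided the outcome space is infinite. This includes Bayesian and ambiguity averse decision makers, even if they can hedge by randomizing.

In Section 3, I remove all limits on complexity. Theorem 3 identifies the cost on countable spaces with the missing mass of Good (1953), with coefficient exactly one. In Section 4, Theorem 4 extends the lower bounds to every stochastic choice rule under which adding an option never makes an existing one more likely.

Guarantees like Theorem 1 are known for particular problems. Manski (2004), Stoye (2009), and Kitagawa and Tetenov (2018) study empirical rules in treatment choice. The closest result I know is due to Carmon, Livni, and Yehudayoff (2024). For convex Lipschitz problems, they show that the excess cost of using sample averages is of order $d/t$, up to logarithms. Theorem 1 shows that this phenomenon requires no convexity and holds relative to each problem's own minimax regret.

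That sample-average maximizers can fail on learnable problems was shown by Shalev-Shwartz, Shamir, Srebro, and Sridharan (2010), Daniely, Sabato, Ben-David, and Shalev-Shwartz (2015), and Feldman (2016). Ritov, Bickel, Gamst, and Kleijn (2014) discuss the failure of a single Bayesian prior across many estimands. The lower bounds here apply to all monotone preferences and match the upper bounds.

## 2. STATISTICAL COMPLEXITY AND THE COST OF A PREFERENCE

### 2.1. *Basic Setup*

The outcome space $X$ is a measurable space whose singletons are measurable. Distributions are countably additive. An *act* is a measurable function $f:X\to[0,1]$, valued in utils, and a *bet* is the indicator of an event. A *menu* $\mathcal F$ is a nonempty finite set of acts. Write
$$Pf=\int f\,dP,\qquad V(P)=\max_{f\in\mathcal F}Pf .$$

The data are $t$ independent draws from $P$, with empirical distribution $\nu^t$. A *rule* $\rho$ assigns to each menu and sample, measurably, a lottery over the menu. If $\hat f$ is the act it selects, its *regret* is
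$$\operatorname{Reg}_t(\rho,\mathcal F,P)=V(P)-E[P\hat f].$$
The statistician's benchmark is the minimax regret of the menu,
$$R_t(\mathcal F)=\inf_\rho\sup_P\operatorname{Reg}_t(\rho,\mathcal F,P).$$
It is nonincreasing in $t$, and $R_0(\mathcal F)$ is what can be guaranteed without data.

**DEFINITION 1:** A rule is *preference based* if it has the following form.

(i) The sample, and possibly an independent randomization, determine a complete and transitive relation $\succsim$ on acts. The relation does not depend on the menu.

(ii) The relation is monotone: $f\ge g$ implies $f\succsim g$, and $\inf(f-g)>0$ implies $f\succ g$.

(iii) The rule selects a best act in the menu. Alternatively, if hedging is allowed, it selects a lottery whose outcome-by-outcome expected payoff is best in the convex hull of the menu. Ties may be broken in any way.

The *frequentist rule* ranks acts by $\nu^tf$. It is preference based.

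The *dimension* of a menu is the VC dimension of the sets $\{(x,u):u<f(x)\}$, $f\in\mathcal F$. This is the largest number of points from which these sets pick out every subset. For bets it equals the VC dimension of the underlying events. The upper bound uses a more flexible measure.

**DEFINITION 2:** Let $D\ge1$. A menu has *complexity at most $D$* at sample size $t$ if for every $P$ there is a map $f\mapsto f^\circ$ from $\mathcal F$ to itself, taking at most $e^D$ values, such that
$$E\max_{f\in\mathcal F}\sum_{i=1}^t|f(x_i)-f^\circ(x_i)|\le D .$$

Throughout, $C$ denotes a universal constant whose value may change from line to line, and logarithms are natural.

**LEMMA 1:** *Every menu has complexity at most $1+\log\#\mathcal F$. For $1\le d\le t$, it has complexity at most $Cd\log(et/d)$ if either*

(i) *its dimension is at most $d$, or*

(ii) *its acts are indexed by points $w$ in the unit ball of a norm on $\mathbb R^d$, with $\sup_x|f_w(x)-f_{w'}(x)|\le\|w-w'\|$.*

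### 2.2. *Informal Motivation and Intuition*

Add noise to the true value of each act and consider the expected maximum. The frequentist does badly only if this quantity rises steeply with the noise level, since only then is her choice driven by noise.

A steep rise also hurts the statistician. Nature can perturb the true distribution by slightly more than the sampling error, so that the data reveal only part of the perturbation. The value of the hidden part is lost to every procedure.

These two arguments involve noise of different shapes, and the accuracy with which they can be compared determines the result. I leave a small gap between their variances. The gap yields a one-sided comparison whose entire error is of order $D/t$.

For the lower bound, give the decision maker one ticket for each outcome in the support of $P$, and offer to buy tickets for a pittance. Keeping them all is nearly optimal under every distribution. A preference, however, sees only final payoffs. If a background risk produces similar payoffs on many other unobserved outcomes, it cannot treat each of these outcomes as more important than all the others. Transitivity then leads her to sell the tickets on outcomes she has not seen.

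### 2.3. *Near Optimality of Frequencies*

**THEOREM 1:** *Let $\mathcal F$ have complexity at most $D$ at sample size $t\ge1$. Suppose $\rho$ selects an act whose sample average is within $\delta\ge0$ of the highest. Then, for every $P$,*
$$\operatorname{Reg}_t(\rho,\mathcal F,P)\le 7R_t(\mathcal F)+C\frac Dt+8\delta. \tag{1}$$

Suppose the statistician can guarantee regret $\varepsilon\in(0,1)$ with $t_0$ observations on a menu of dimension at most $d$. The frequentist then guarantees $8\varepsilon$ with
$$\max\{t_0,\ C(d/\varepsilon)\log(e/\varepsilon)\}$$
observations. Uniform learning of a family of events of dimension $d$ requires order $d/\varepsilon^2$. If the frequentist needs that much data for small $\varepsilon$, the difficulty lies in the decision problem itself.

The allowance $\delta$ extends (1) to a continuum of acts satisfying Lemma 1(ii), by passing to a finite $1/t$-net. If payoffs are also concave in $w$ on the Euclidean ball, minimax regret is $O(t^{-1/2})$ in every dimension (Shalev-Shwartz et al. (2010)). Inequality (1) then recovers, in expectation, the Euclidean bound of Carmon, Livni, and Yehudayoff (2024).

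I do not claim that seven is the best factor, and the constant $C$ produced by the proof is large. The comparison is with a statistician who has no prior restrictions on $P$.

### 2.4. *No Preference Avoids the Cost*

**THEOREM 2:** *Let $X$ be infinite, let $\rho$ be preference based, and let $5\le d\le t$. For every $\varepsilon>0$ there are a menu $\mathcal F$ of dimension at most $d$ and a finitely supported $P$ such that*
$$R_0(\mathcal F)\le\varepsilon\qquad\text{and}\qquad \operatorname{Reg}_t(\rho,\mathcal F,P)\ge\frac{d\log(et/d)}{1000\,t}.$$

In these menus, one act is within $\varepsilon$ of the best at every outcome. The statistician needs neither data nor randomization. Since $\varepsilon$ is arbitrary, no multiple of her regret can absorb the loss.

**COROLLARY 1:** *Let $X$ be infinite, $5\le d\le t$, and $A\ge7$. Then*
$$\frac{d\log(et/d)}{1000\,t}\le\inf_\rho\sup_{\mathcal F,P}\big[\operatorname{Reg}_t(\rho,\mathcal F,P)-AR_t(\mathcal F)\big]\le C\frac{d\log(et/d)}t,$$
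*where $\rho$ ranges over preference-based rules and $\mathcal F$ over menus of dimension at most $d$. The frequentist rule achieves the upper bound.*

## 3. MENUS OF UNLIMITED COMPLEXITY

### 3.1. *The Missing Mass*

Theorem 1 is silent when complexity exceeds the sample size. To cover all menus, let $X$ be countably infinite and define
$$M_t(P)=\sum_xP(x)(1-P(x))^t,\qquad \bar R_t(\mathcal F)=\frac1t\sum_{i=0}^{t-1}R_i(\mathcal F).$$
The first quantity is the probability that the next outcome is new. The second is the statistician's minimax regret averaged over the first $t$ periods. A *relabeling* of $P$ is its image under a permutation of finitely many outcomes.

**THEOREM 3:** *Let $X$ be countably infinite and $t\ge1$.*

(i) *For every menu and every $P$, the frequentist rule satisfies*
$$\operatorname{Reg}_t(\rho,\mathcal F,P)\le M_t(P)+C\,\bar R_t(\mathcal F)\log\frac e{\bar R_t(\mathcal F)},$$
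*where the last term is zero if $\bar R_t(\mathcal F)=0$.*

(ii) *For every preference-based $\rho$, finitely supported $P$, and $\varepsilon>0$, there are a relabeling $P'$ of $P$ and a menu with $R_0(\mathcal F)\le\varepsilon$ such that*
$$\operatorname{Reg}_t(\rho,\mathcal F,P')\ge M_t(P)-\varepsilon .$$

Since $\bar R_t\le R_0$, the two parts give an identity for every $t$ and finitely supported $P$:
$$\lim_{\varepsilon\downarrow0}\ \inf_{\rho}\ \sup_{\mathcal F:\,R_0(\mathcal F)\le\varepsilon}\ \sup_{P'}\operatorname{Reg}_t(\rho,\mathcal F,P')=M_t(P). \tag{2}$$
Here $\rho$ is preference based and $P'$ ranges over relabelings of $P$.

### 3.2. *The Order of Limits*

For fixed $P$, the missing mass tends to zero. The frequentist therefore learns, uniformly, every collection of menus whose minimax regrets tend uniformly to zero, however large their dimensions.

For fixed $t$, the missing mass of a uniform distribution tends to one as its support grows. No amount of data then prevents a preference-based rule from suffering regret arbitrarily close to one on some menu that a statistician nearly solves without data.

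## 4. AMBIGUITY, MENU DEPENDENCE, AND DECISION MAKING

Al-Najjar (2009) combines a set of empirically consistent distributions with several criteria of choice. Suppose the set is formed before the menu is known. The maximin criterion is then preference based. So is the Bayesian criterion obtained by selecting one distribution from the set, which is his way of completing Bewley's incomplete preference.

Theorems 2 and 3 apply to both criteria, and also to monotone variational, smooth, and ambiguity seeking preferences. None improves on plain frequencies in (2), or by more than a constant factor in Corollary 1. This does not rule out an advantage on particular menus or under particular priors.

One might suspect that the lower bounds rest on small cash payments or on transitivity. They survive without either. Call a rule *regular* if, for each sample, the probability of choosing any given act does not increase when other acts are added to the menu.

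**THEOREM 4:** *Theorems 2 and 3(ii) also hold for every regular rule, with menus consisting only of bets.*

A decision maker who beats these bounds must therefore sometimes choose an option more often because another has been added. Such violations of regularity, documented by Huber, Payne, and Puto (1982), are usually regarded as anomalies. Menu dependence was also the objection Chernoff (1954) raised to minimax regret; see also Milnor (1954). Theorem 4 shows that it is necessary for any rule that stays within a constant factor of minimax regret on all menus.

Selecting a model, a prior, or a coarse set of acts in light of the problem at hand, as in Al-Najjar and Pai (2014), can thus do something that no fixed attitude toward ambiguity can. Theorem 1 bounds what this flexibility is worth.

## APPENDIX: PROOFS

### A.1. *Perturbed Values*

Fix $\mathcal F$ and $P$. Let $x_1,x_2,\dots$ be independent draws from $P$, put $\xi_i(f)=f(x_i)-Pf$, and define
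$$H(k,a)=E\max_{f\in\mathcal F}\Big[Pf+a\sum_{i=1}^k\xi_i(f)\Big].$$
This function is convex in $a$ and, by Jensen's inequality, nondecreasing in $k$. Also $H(0,a)=H(k,0)=V(P)$ and $H(k,1/k)=EV(\nu^k)$.

The first lemma tests a rule against a random empirical distribution, a device also used by Shalev-Shwartz et al. (2010).

**LEMMA A.1:** *Let $J$ be the number of distinct values among $t\ge0$ independent uniform draws from $\{1,\dots,T\}$. Then*
$$R_t(\mathcal F)\ge H(T,1/T)-EH(J,1/T).$$

PROOF: Let $Q$ be the empirical distribution of $x_1,\dots,x_T$. Draw $t$ independent uniform indices and show the rule the corresponding outcomes. Given $x_1,\dots,x_T$, these are i.i.d. from $Q$.

Let $I$ be the set of indices drawn. Given the indices and the revealed outcomes, the expectation of $Qf$ is $Pf+T^{-1}\sum_{i\in I}\xi_i(f)$. Every rule therefore has expected payoff at most $EH(J,1/T)$, whereas $EV(Q)=H(T,1/T)$. Its worst-case regret is at least its average regret over $Q$. *Q.E.D.*

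The next proof applies Lindeberg's replacement method to a smoothed maximum, as in Chatterjee (2006) and Chernozhukov, Chetverikov, and Kato (2013). The gap in variances gives every replacement the same sign.

**LEMMA A.2:** *Let $\mathcal F$ have complexity at most $D$ at sample size $t$. Let $k,k'\in[t/2,t]$ be integers and $a,a'\in(0,2/t]$. If $1.01\,ka^2\le k'a'^2$, then*
$$H(k,a)\le H(k',a')+CD/t .$$

PROOF: Both values of $H$ lie in $[0,3]$, so assume $t\ge2000$. Define $H^\circ$ like $H$, using only the acts $f^\circ$ of Definition 2. That definition implies $P|f-f^\circ|\le D/t$ for every $f$. Hence
$$H(k,a)\le H^\circ(k,a)+D/t+2aD\le H^\circ(k,a)+5D/t .$$
Since $H^\circ\le H$, it suffices to prove the claim for $H^\circ$.

Set $B=\lfloor t/2000\rfloor$, $p=\lceil k/B\rceil$, and $q=\lfloor k'/B\rfloor$. Both $k/B$ and $k'/B$ lie in $[1000,4000]$. Thus $p,q\le4000$ and, with $r=0.002$,
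$$\frac{qa'^2}{pa^2}\ge1.01\cdot\frac{0.999}{1.001}>e^{2r}. \tag{A.1}$$

For vectors $z$ indexed by the acts $f^\circ$, put
$$\Phi(z)=\frac1\beta\log\sum_fe^{\beta z_f},\qquad \beta=\frac t{8\cdot10^6}.$$
Then $\max z\le\Phi(z)\le\max z+D/\beta$. Let $\operatorname{Var}_z(w)$ be the variance of the coordinates of $w$ under weights proportional to $e^{\beta z_f}$. The second derivative of $\theta\mapsto\Phi(z+\theta w)$ is $\beta\operatorname{Var}_{z+\theta w}(w)$.

Suppose $\max_f|w_f|\le8000/t$. For $\theta\in[0,1]$, the normalized weights at $z+\theta w$ and at $z$ differ by a factor of at most $e^r$. A variance is the minimum over $c$ of a weighted sum of $(w_f-c)^2$, so the variances differ by at most the same factor. Taylor's formula gives
$$\tfrac\beta2e^{-r}\operatorname{Var}_z(w)\le\Phi(z+w)-\Phi(z)-\nabla\Phi(z)\cdot w\le\tfrac\beta2e^{r}\operatorname{Var}_z(w). \tag{A.2}$$

Apply this to $w=a\sum_{i\le p}\xi_i$ and $w'=a'\sum_{i\le q}\xi_i$. Both have mean zero and satisfy the required bound. Because $\operatorname{Var}_z$ is a quadratic form,
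$$E\operatorname{Var}_z(w)=pa^2E\operatorname{Var}_z(\xi_1),\qquad E\operatorname{Var}_z(w')=qa'^2E\operatorname{Var}_z(\xi_1).$$
By (A.1) and (A.2), $E\Phi(z+w)\le E\Phi(z+w')$ for every $z$.

Start from the vector $(Pf)_f$ plus $B$ independent copies of $w$. Replace the copies one at a time by independent copies of $w'$. Since $k\le pB$ and $qB\le k'$,
$$H^\circ(k,a)\le H^\circ(pB,a)\le H^\circ(qB,a')+D/\beta\le H^\circ(k',a')+D/\beta .$$
*Q.E.D.*

### A.2. *Proof of Theorem 1*

Since $D\ge1$, we may assume that $t$ exceeds any given universal constant. For every act,
$$\tfrac17Pf=\tfrac87\nu^tf-\big[Pf+\tfrac87(\nu^tf-Pf)\big].$$
Evaluate this at the chosen act and take expectations:
$$\tfrac17E[P\hat f]\ge\tfrac87\big[H(t,1/t)-\delta\big]-H(t,8/(7t)).$$
As $H(t,1/t)\ge V(P)$, it follows that
$$\operatorname{Reg}_t\le7\big[H(t,8/(7t))-H(t,1/t)\big]+8\delta. \tag{A.3}$$

Put $T=\lfloor3t/4\rfloor$ and $k=\lfloor0.74\,T\rfloor$. Since $1.01\cdot64/49<4/3$, Lemma A.2 gives
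$$H(t,8/(7t))\le H(T,1/T)+CD/t. \tag{A.4}$$
For large $t$ we have $k\ge t/2$ and $1.01\,k/T^2\le1/t$, because $1.01\cdot0.74<0.75$. The same lemma gives $H(k,1/T)\le H(t,1/t)+CD/t$.

For $J$ as in Lemma A.1, $EJ/T\to1-e^{-4/3}<0.737$. Also $\operatorname{Var}J\le T$, since $J$ is a sum of $T$ negatively correlated indicators. Chebyshev's inequality yields $\Pr(J>k)\le C/t$. Because $H(J,1/T)\le1$ always,
$$EH(J,1/T)\le H(t,1/t)+CD/t. \tag{A.5}$$
By (A.4), (A.5), and Lemma A.1, the bracket in (A.3) is at most $R_t(\mathcal F)+CD/t$. *Q.E.D.*

### A.3. *Proof of Lemma 1*

For the first claim take $f^\circ=f$. In case (ii), use a maximal $d/t$-separated set of indices. It has at most $(3t/d)^d$ elements, by comparing volumes.

In case (i), let $A_f=\{(x,u):u<f(x)\}$, and let $u$ be uniform on $[0,1]$ and independent of $x$. Then $A_f\triangle A_g$ has probability $P|f-g|$. Haussler (1995) shows that an $\eta$-separated family of sets of VC dimension at most $d$ has at most $e(d+1)(2e/\eta)^d$ members. Taking $\eta=d/t$ gives a map $f\mapsto f^\circ$ with few enough values and $P|f-f^\circ|\le d/t$.

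Let $Z$ be the expected maximum, over $f$, of the number of $t$ independent pairs $(x_i,u_i)$ falling in $A_f\triangle A_{f^\circ}$. By Jensen's inequality, $Z$ bounds the expectation in Definition 2. By Sauer's lemma, these symmetric differences pick out at most $N=(et/d)^{2d}$ subsets of the sample. Symmetrization and the maximal inequality for $N$ sub-Gaussian variables give
$$Z\le d+2\sqrt{2Z\log N}\le d+Z/2+4\log N .$$
Hence $Z\le Cd\log(et/d)$. *Q.E.D.*

### A.4. *Proofs of Theorems 2, 3(ii), and 4*

Let $X$ be infinite and let $P$ have finite support $Y$. Let $U$ be the set of points of $Y$ absent from the sample. For an integer $1\le b\le\#Y$, let $p_b$ be the least probability of a $b$-element subset of $Y$, and put
$$\Lambda(P,b)=E\min\{P(U),p_b\}.$$

Both constructions below use a finite set $X_0\supset Y$ and the following symmetrization. Apply a uniformly random permutation of $X_0$ to the menu and the sample, let the rule choose, and undo the permutation. The regret of the resulting rule is the average of the original rule's regrets on the relabeled problems. Relabeling preserves dimension and minimax regret, so it suffices to bound the regret of the symmetrized rule.

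Symmetrization preserves regularity and Definition 1. Given the sample, the symmetrized rule is invariant under permutations of $X_0$ that fix the sampled points. For a preference-based rule, so is the distribution of its preference.

#### A.4.1. *Preference-Based Rules*

**LEMMA A.3:** *Let $\rho$ be preference based and let $1/\varepsilon\ge2$ be an integer. There is a menu of dimension at most $5b$, with $R_0\le\varepsilon$, on which $\rho$ has regret at least $\Lambda(P,b)-4\varepsilon$ under some relabeling of $P$.*

PROOF: Set $\gamma=1-\varepsilon$ and $\pi=\varepsilon/b$. Choose $\theta>0$ with $\varepsilon/\theta$ an integer and $2\theta<\pi\varepsilon$. Then $m=\gamma/\theta$ is an integer. Take disjoint sets $B_0,\dots,B_{m-1}$ outside $Y$, each with $k$ elements, where $k$ is chosen below. Let $X_0=Y\cup\bigcup_iB_i$. The background payoff $h$ equals $i\theta$ on $B_i$ and zero elsewhere.

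For $v\in[0,1]^Y$, extended by zero, with $|v|=\sum_xv(x)\le b$, define the act
$$f_v=h+\gamma(1_Y-v)+\pi|v|.$$
Thus $v(x)$ is the fraction of ticket $x$ sold at price $\pi$. The menu consists of the $f_v$ with $v\in\{0,1\}^Y$. Its convex hull consists of all the $f_v$.

Since $f_0\ge f_v-\varepsilon$, we have $R_0\le\varepsilon$. On any $5b$ points, an act in the menu is determined by $|v|$ and by which of those points are sold. There are at most $(b+1)(5e)^b<2^{5b}$ possibilities, so the dimension is less than $5b$.

*Step 1: A block outweighs an unobserved point.* A *grid act* takes values in $\theta\mathbb Z\cap[0,1]$ and is constant on each $B_i$ and on $X\setminus X_0$. The number of grid acts does not depend on $k$.

Fix the sample, a point $x\in U$, a block $B_i$, and a grid act $g$ that takes a common value below one on $B_i\cup\{x\}$. By invariance, $g+\theta1_{\{x\}}$ is strictly best among the acts $g+\theta1_{\{z\}}$, $z\in B_i\cup\{x\}$, with probability at most $1/(k+1)$. When it is not, monotonicity gives
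$$g+\theta1_{B_i}\succsim g+\theta1_{\{x\}}. \tag{A.6}$$
Choose $k$ so large that, for each sample, (A.6) holds for all such $(x,i,g)$ with probability at least $1-\varepsilon$. Work on this event.

*Step 2: Selling is strictly preferred.* Let $x\in U$, and let $v'=v+\eta1_{\{x\}}$ be feasible, with $\eta\ge\varepsilon$. I claim that $f_{v'}\succ f_v$.

Round $f_v$ up to a grid act, and let $c$ be $\pi|v|$ rounded up to the grid. The rounded act equals $c+i\theta$ on $B_i$. At $x$ it equals $c+j\theta$ for some $0\le j\le m$. For $i=j-1,\dots,0$ in turn, lower its value at $x$ by $\theta$ and raise its value on $B_i$ by $\theta$. Each change is a weak improvement by (A.6).

The final act $g'$ satisfies $g'\succsim f_v$, $g'(x)\le\pi|v|+\theta$, and $g'\le f_v+2\theta$ elsewhere. Hence $f_{v'}-g'\ge\pi\varepsilon-2\theta>0$ everywhere, which proves the claim.

*Step 3: Regret.* Use Step 2 with $\eta=1$ if the rule chooses a best act, and with $\eta=\varepsilon$ if it hedges. The chosen $v$ must have either $v>1-\varepsilon$ throughout $U$, or $|v|>b-\varepsilon$.

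In the first case $Pv\ge P(U)-\varepsilon$. In the second, $v$ can be raised by less than $\varepsilon$ in total to a mixture of indicators of $b$-element sets, so $Pv\ge p_b-\varepsilon$. Finally,
$$V(P)-Pf_v\ge Pf_0-Pf_v\ge Pv-2\varepsilon .$$
Off the event of Step 1, the loss is nonnegative. Taking expectations completes the proof. *Q.E.D.*

#### A.4.2. *Regular Rules*

**LEMMA A.4:** *The conclusion of Lemma A.3 holds for every regular rule, with a menu of bets.*

PROOF: Put $N_0=1/\varepsilon$ and, for $0\le l<b$, put $k_l=bN_l/\varepsilon$ and $N_{l+1}=N_lk_l\,\#Y$. Level zero consists of $N_0$ disjoint sets outside $Y$, each of size $b+\max_lk_l$. Let $X_0$ be their union with $Y$.

For each set $E$ of level $l<b$ and each $x\in Y\setminus E$, select $k_l$ points $z\in E\setminus Y$. Place the sets $(E\cup\{x\})\setminus\{z\}$ in level $l+1$. Level $l$ has at most $N_l$ sets, each containing exactly $l$ points of $Y$. The menu consists of the bets $1-1_E$, for $E$ at all levels.

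The uniform lottery over level zero pays at least $1-\varepsilon$ at every outcome, so $R_0\le\varepsilon$.

A shattered set must lie inside some $E$. It therefore has at most $b$ points in $Y$, and its other points lie in a single level-zero set. There are at most $b+1$ of the latter, since any $E$ meeting a level-zero set omits at most $b$ of its points. The dimension is thus at most $2b+1$.

Suppose $E$ has level $l<b$ and omits some $x\in U$. Consider the submenu given by $E$ and the $k_l$ sets generated from $(E,x)$. Permutations of $x$ and the selected points $z$ fix the sample and act transitively on this submenu. The symmetrized rule chooses $E$ from it with probability $1/(k_l+1)$. By regularity, the probability is no higher in the full menu.

All such sets together are chosen with probability at most $\sum_{l<b}N_l/k_l=\varepsilon$. Every other set contains $U$ or contains $b$ points of $Y$. Since $V(P)=1$, regret is at least $\Lambda(P,b)-\varepsilon$. *Q.E.D.*

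#### A.4.3. *Completing the Proofs*

If $b=\#Y$, then $\Lambda(P,b)=M_t(P)$. Lemma A.3, with a smaller $\varepsilon$, proves Theorem 3(ii).

For Theorem 2, set $b=\lfloor d/5\rfloor\ge d/9$ and $L=\log(et/b)\le2\sqrt{t/b}$. Let $P$ be uniform on $y=\lceil4t/L\rceil$ points. Then $2\sqrt{bt}\le y\le6t/L$, and
$$\mu=E\,\#U=y(1-1/y)^t\ge ye^{-L/2}\ge 2b/\sqrt e\ge b .$$
Negative correlation gives $E(\#U)^2\le\mu^2+\mu\le2\mu^2$. By the Paley–Zygmund inequality, $\#U\ge b/2$ with probability at least $1/8$. Therefore
$$\Lambda(P,b)\ge\frac b{16y}\ge\frac{bL}{96t}\ge\frac{d\log(et/d)}{864\,t}.$$
Lemma A.3 with $\varepsilon$ small enough proves Theorem 2. Using Lemma A.4 in both arguments proves Theorem 4. *Q.E.D.*

### A.5. *Proof of Theorem 3(i)*

Extend $V$ to nonnegative summable vectors by $V(w)=\max_fw\cdot f$, and write $|w|=\sum_xw_x$. The extension is convex, monotone, positively homogeneous, and 1-Lipschitz in $\ell^1$. Put $S(k)=\sum_{i<k}R_i(\mathcal F)$. Its linear interpolation is concave and nondecreasing.

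**LEMMA A.5:** *Under every distribution $Q$, and for every $k\ge1$, $k[EV(\nu^k)-V(Q)]\le4S(k)$.*

PROOF: Call the left side $\Omega(k)$, put $\Omega(0)=0$, and define $H$ using $Q$. For $j\le k$, convexity gives $k[H(j,1/k)-V(Q)]\le\Omega(j)$. Lemma A.1, with $j$ observations and $T=k$, then gives
$$\Omega(k)\le kR_j+\Omega(j).$$
Iterate along $k_0=k$, $k_{l+1}=\lfloor k_l/2\rfloor$, to obtain $\Omega(k)\le\sum_lk_lR_{k_{l+1}}$.

The sequence $R_0,\dots,R_{k-1}$ is a nonnegative combination of the sequences $1\{i\le r\}$, $r<k$. For each of these, the last sum is at most $2(2r+1)$, while $S(k)=r+1$. The claim follows by linearity. *Q.E.D.*

The next lemma adapts a known link between size biasing and convex order (see Daly (2016)) to variables that need not be integer valued.

**LEMMA A.6:** *Let $W\ge0$ have finite mean $\mu$. Suppose $E[W\psi(W)]\le\mu E\psi(W+\frac12)$ for all bounded nondecreasing $\psi$. If $Z$ is Poisson with mean $\mu$, then $E\phi(W)\le E\phi(Z)$ for every convex Lipschitz $\phi$.*

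PROOF: Put $T_j=E(W-j)_+$. For an integer $j\ge1$, let $\psi(w)=\min\{1,(w-j+\frac12)_+\}$. Checking the ranges $w\le j$, $j\le w\le j+\frac12$, and $w\ge j+\frac12$ shows that
$$(j+1)(w-j)_+-j(w-j-1)_+\le w\psi(w).$$
Also $E\psi(W+\frac12)=T_{j-1}-T_j$. Hence
$$(1+j+\mu)T_j\le jT_{j+1}+\mu T_{j-1}.$$
The corresponding relation for $Z$ is an equality. The differences $T_j-E(Z-j)_+$ therefore satisfy the same inequality. They vanish at zero and at infinity, and the inequality rules out a positive maximum.

Thus $E(W-u)_+\le E(Z-u)_+$ at nonnegative integers $u$. This extends to all $u\ge0$, because the left side is convex and the right side is linear between integers. Since the means are equal, the conclusion follows. *Q.E.D.*

PROOF OF THEOREM 3(i): Fix $K\ge4$ and restrict attention to the support of $P$. Let $n_x$ be the number of times $x$ is observed, and put $a_x=tP(x)/K$.

*Step 1: A nonnegative substitute for $n-a$.* Retain each observation independently with probability $1/2$, and let $n'_x$ be the retained count. Define $W_x=g_x(n'_x)\ge0$, where
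$$g_x(k)=\begin{cases}2k-2a_x1\{k\text{ odd}\},&a_x\le1,\\ \max\{2k-a_x,\,k\},&a_x>1.\end{cases}$$
In both cases $E[W_x\mid n]\ge n_x-a_x$.

In the first case, $EW_x=tP(x)-a_x+a_x(1-P(x))^t$. In the second, $W_x=2n'_x-a_x+(a_x-n'_x)_+$. Since $En'_x\ge2a_x$, Chernoff's bound gives
$$E(a_x-n'_x)_+\le a_xe^{-tP(x)/16}\le a_xe^{-K/16}.$$
Consequently,
$$V(EW)\le\Big(t-\frac tK\Big)V(P)+\frac tK\big(M_t(P)+e^{-K/16}\big). \tag{A.7}$$
The frequentist's act is nonnegative and satisfies $a\cdot\hat f=V(n)-(n-a)\cdot\hat f$. Since $EV(n)\ge tV(P)$,
$$\frac tKE[P\hat f]\ge tV(P)-EV(W). \tag{A.8}$$

*Step 2: Independent counts.* Let $\tilde n_x$ be independent Poisson variables with means $tP(x)/2$. Put $\tilde W_x=g_x(\tilde n_x)$ and $m=E\tilde W$, and let $f^*$ attain $V(m)$.

The vectors $n'$ and $\tilde n$ count, respectively, a binomial and a Poisson number of draws from $P$. The ratio of the probabilities that this number is $k\le t$ equals
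$$\frac{\Pr\{\operatorname{Poisson}(t/2)=t-k\}}{\Pr\{\operatorname{Poisson}(t)=t\}},$$
which is at most $C$ by Stirling's formula. Since $V(w)-w\cdot f^*\ge0$,
$$EV(W)-V(EW)\le E[V(W)-W\cdot f^*]\le C\,[EV(\tilde W)-V(m)]. \tag{A.9}$$

*Step 3: Comparison with an ordinary sample.* Each $g=g_x$ is nondecreasing and satisfies $g(k+2)\le g(k)+4$. Moreover, $(k-1)g(k+1)\le(k+1)g(k)$ for $k\ge2$. In the first case this follows from $2(k-1)\le g(k)\le2k$. In the second it follows from $g(k)\ge k$ and $g(k+1)\le g(k)+2$.

Thus $k(k-1)/g(k)$ is nondecreasing where $g>0$. The law of $\tilde n_x$ reweighted by $g(k)$ is therefore stochastically smaller than its law reweighted by $k(k-1)$. The latter is the law of $\tilde n_x+2$. For bounded nondecreasing $\psi$, this gives
$$E[\tilde W_x\psi(\tilde W_x)]\le m_xE\psi(\tilde W_x+4).$$

Lemma A.6 now applies to $\tilde W_x/8$. Let $Z_x$ be independent Poisson variables with means $m_x/8$. Replacing one coordinate at a time gives $EV(\tilde W)\le8EV(Z)$. The passage to countably many coordinates is justified by the Lipschitz property and by $|m|\le t$.

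The vector $Z$ counts $|Z|$ independent draws from $m/|m|$, and $E|Z|\le t/8$. Lemma A.5 and concavity of $S$ yield
$$EV(\tilde W)-V(m)\le32\,ES(|Z|)\le32\,t\bar R_t(\mathcal F). \tag{A.10}$$

Combining (A.7)–(A.10),
$$\operatorname{Reg}_t\le M_t(P)+e^{-K/16}+CK\bar R_t(\mathcal F).$$
Take $K=16\log(e/\bar R_t(\mathcal F))$, or let $K\to\infty$ if $\bar R_t(\mathcal F)=0$. *Q.E.D.*
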